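\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\z}{{\boldsymbol{z}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Sequential Complexities, Cores, and the Duality of Metric Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

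\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound on sequential Rademacher complexity and use it to show that metric entropy is self-dual up to logarithmic factors. For every operator $u$ between Banach spaces and every $k\ge2$, the entropy numbers satisfy $e_{\lceil Ck\log k\rceil}(u^*)\le C\log k\cdot e_k(u)$, and likewise with $u$ and $u^*$ exchanged. In particular, the entropy numbers of an operator and of its adjoint always decay with the same polynomial exponent. Earlier results of this kind either restricted the geometry of one of the spaces or depended on their dimension. Some loss is necessary, since Pietsch's conjecture that absolute constants suffice has been disproved. The proof compares packing numbers with the size of convex cores, and we show that this comparison is essentially sharp.
\end{abstract}

\textbf{Keywords:} Metric Entropy, Duality, Sequential Rademacher Complexity, Online Learning

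\section{Introduction}

Covering numbers are the most common measure of the size of a function class, and they come in dual pairs. One may count the functions in a class that can be told apart in the uniform norm, or the signed measures that the class can tell apart. It is an old question whether, for convex classes, the two counts carry the same information.

The question is usually phrased for a bounded linear operator $u:X\to Y$ between Banach spaces. The $k$th \emph{entropy number} $e_k(u)$ is the infimum of all $\delta$ such that the image of the unit ball of $X$ is covered by $2^{k-1}$ balls of radius $\delta$. By Schauder's theorem, $e_k(u)\to0$ if and only if $e_k(u^*)\to0$. \citet{pietsch} asked whether the two sequences tend to zero at the same speed. The strongest form of his problem, the duality conjecture, asks for absolute constants $a,b$ such that
\begin{equation}\label{eq:conj}
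    e_{bk}(u^*)\le a\,e_k(u)\qquad\text{for all $u$ and $k$.}
\end{equation}

Positive results have been of two kinds. The first kind restricts the geometry. Norms of the two sequences were compared by \citet{tomczak} when one of the spaces is Hilbertian, and by \citet{bpst} under convexity and type assumptions. Inequality \eqref{eq:conj} was proved by \citet{ams} when one space is Hilbertian, and by \citet{amst} when one space is $K$-convex, with constants depending on that space. The second kind involves the rank $d$ of $u$. \citet{konig} treated $k$ of order at least $d$, and \citet{emilman} obtained \eqref{eq:conj} with $a\lesssim\log d$ and $b\lesssim\log d\log\log d$. Recently \citet{openai} disproved \eqref{eq:conj}. This leaves the question of how badly duality can fail. For general spaces, a sampling argument in the style of Maurey \citep{pisier} bounds one entropy by the \emph{square} of the other at a fixed scale. To our knowledge, it was not known whether $e_k(u)$ and $e_k(u^*)$ must even decay with the same polynomial exponent.

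Our answer comes from online learning. \citet{rst2010,rst2015} introduced complexities in which the sample is replaced by a binary tree, and showed that they govern minimax regret. \citet{bdr} proved sequential versions of the entropy bounds of \citet{mv} and \citet{rv}. They noticed that the sequential proofs are the easier ones, because the subtrees of a node can be handled independently, and they proposed carrying such arguments back to classical questions. We use the same freedom to grow deep trees inside any large separated set. The depth is limited by the regret bound for finitely many experts, and this limit turns out to be a duality theorem.

We recall the relevant quantity. A $\Z$-valued tree $\z$ of depth $n$ is a sequence of maps $\z_t:\{\pm1\}^{n}\to\Z$ in which $\z_t(\epsilon)$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. For a class $\F$ of real functions on $\Z$ and independent uniform signs $\epsilon_t$, the sequential Rademacher complexity is
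\begin{equation}
    \R_n(\F,\z)=\ee\left[\sup_{f\in\F}\frac1n\sum_{t=1}^n\epsilon_tf(\z_t(\epsilon))\right],\qquad \R_n(\F)=\sup_\z\R_n(\F,\z).
\end{equation}

Our contributions, in the order in which they appear, are as follows.
\begin{enumerate}
    \item We define the core number $\kappa(\F,\alpha)$, which is dominated by a dual covering number. We show that if $\F$ contains more than $n\,\kappa(\F,\alpha)^b$ functions that are $\delta$-separated in the uniform norm, where $n=\binom{a+b}{a}$, then
    \begin{equation}
        \R_n(\F)\ge\frac\delta2-a\alpha.
    \end{equation}
    This bounds packing numbers by core numbers, and an example shows that the bound is essentially sharp.

    \item We prove that, for every operator between Banach spaces,
    \begin{equation}
        e_{4bk}(u^*)\le256\,a\,e_k(u)\qquad\text{whenever}\qquad\binom{a+b}{a}\ge2^{19}a^2k.
    \end{equation}
    Thus \eqref{eq:conj} holds with $a,b\lesssim\log(k+1)$, and the exponent of decay is self-dual.

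    \item We give two consequences for learning. Every set system distinguishes nearly as many distributions as it has sets, on the logarithmic scale. The extra logarithmic factor in uniform-norm entropy bounds is controlled by the ratio of online to offline sample complexity.
\end{enumerate}

\paragraph{Notation.}
For $f:\Z\to\rr$ we write $\norm f=\sup_z\abs{f(z)}$. A set is \emph{$\delta$-separated} if its distinct members are at distance strictly greater than $\delta$. The packing number $P(\F,\delta)$ is the largest size of a $\delta$-separated subset of $\F$. A \emph{signed average of length $n$} is a functional
\begin{equation}
    \Lambda f=\frac1n\sum_{t=1}^n\sigma_tf(z_t),\qquad\sigma_t\in\{\pm1\},\quad z_t\in\Z.
\end{equation}
Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

\section{Cores and Lower Bounds}

The supremum of a linear functional over a set depends only on the convex hull of the set. A small subset may therefore reproduce all such suprema even though it is far from being a cover. We need this to hold for every subset of the class.

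\begin{definition}\label{def:core}
    Let $A\subset\rr^\Z$ be finite and nonempty. A nonempty subset $S\subseteq A$ is an $\alpha$-core of $A$ if
    \begin{equation}\label{eq:core}
        \max_{f\in S}\Lambda f\ge\max_{f\in A}\Lambda f-\alpha
    \end{equation}
    for every signed average $\Lambda$. The core number $\kappa(\F,\alpha)$ is the least $M$ such that every finite nonempty $A\subseteq\F$ has an $\alpha$-core of size at most $M$.
\end{definition}

Cores are an additive version of the kernels of computational geometry \citep{ahv}. They are also closely related to the convex separation of \citet{amst}, as the second part of the next lemma shows. The first part is the link with duality.

\begin{lemma}\label{lem:net}
    \emph{(i)} Suppose there are maps $\Lambda_1,\dots,\Lambda_M:\F\to\rr$ such that every signed average is within $\alpha/2$ of one of them, uniformly on $\F$. Then $\kappa(\F,\alpha)\le M$.

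    \emph{(ii)} If every member of $A$ is within distance $\alpha$ of the convex hull of $S\subseteq A$, then $S$ is an $\alpha$-core of $A$. Hence $\kappa(\F,\alpha)$ is at most the largest length of a sequence in $\F$ in which each term is farther than $\alpha$ from the convex hull of the preceding terms.
\end{lemma}

A small core also bounds the sequential complexity from above, by the inequality for finite classes of \citet{rst2015}.

\begin{lemma}\label{lem:upper}
    If $\F\subseteq[-R,R]^\Z$, then $\R_n(\F)\le\alpha+R\sqrt{2\log\kappa(\F,\alpha)/n}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:misc}. Our first theorem goes in the opposite direction. If a class is much larger than its cores, then its sequential complexity hardly decays over a very long horizon.

\begin{theorem}\label{thm:minoration}
    Let $\delta>0$ and $\alpha\ge0$. Let $a,b\ge0$ and $M\ge\kappa(\F,\alpha)$ be integers, and put $n=\binom{a+b}{a}$. If $P(\F,\delta)>nM^b$, then
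    \begin{equation}
        \R_n(\F)\ge\frac\delta2-a\alpha.
    \end{equation}
\end{theorem}

The full proof is in Appendix~\ref{app:minoration}. We outline it here.

\begin{proof}[Sketch]
    Two separated functions give a tree of depth one with complexity $\delta/2$. We would like to attach a new tree at every leaf, but a path may be well correlated with just one function, and then nothing can follow it. So we first set aside $s$ cores of the class, one after another, and build the tree for the functions that remain. The correlation with a path is a signed average, so each of the $s$ cores contains a function that is almost as well correlated as the best remaining one. Thus every leaf retains $s$ functions, and $s$ can be a fraction of order $1/M$ of the class, \emph{however deep the tree is}. We can now repeat the construction at each leaf. The first part of the tree pays $\alpha$ in complexity and the second pays a factor $M$ in cardinality. With a budget of $a$ payments of the first kind and $b$ of the second, the depth obeys Pascal's rule.
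\end{proof}

Different leaves retain different functions and need different continuations, so the argument does not produce an ordinary sample. The binomial bookkeeping is of the kind used by \citet{bentley} for dynamic data structures. Comparing Theorem~\ref{thm:minoration} with Lemma~\ref{lem:upper} gives a statement in which trees no longer appear.

\begin{corollary}\label{cor:packing}
    Let $\F\subseteq[-R,R]^\Z$ and $\delta>0$, and let $a,b\ge1$ and $M\ge\kappa(\F,\delta/(8a))$ be integers. If $\binom{a+b}{a}>32(R/\delta)^2\log M$, then
    \begin{equation}
        P(\F,\delta)\le\binom{a+b}{a}M^b.
    \end{equation}
\end{corollary}
\begin{proof}
    Put $\alpha=\delta/(8a)$ and $n=\binom{a+b}a$. If the conclusion fails, then
    \[
        \frac\delta4\le\frac\delta2-(a+1)\alpha\le R\sqrt{\frac{2\log M}n},
    \]
    which contradicts the hypothesis.
\end{proof}

Suppose that $R/\delta$ is a constant and that $h=\log M\ge2$. For fixed $a$, the corollary gives $\log P(\F,\delta)\lesssim a\,h^{1+1/a}$. It also allows $a$ and $b$ both to be of order $\log h$. The following example, proved in Appendix~\ref{app:sharp}, shows that neither conclusion can be much improved.

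\begin{proposition}\label{prop:sharp}
    Let $r\ge1$ and $\lambda\ge2$ be integers, and put $h=2\lambda^r\log(2\lambda^{3r})$. There is a finite class $\F$ of $[0,1]$-valued functions with
    \begin{equation}
        \log\kappa(\F,1/r)\le h\qquad\text{and}\qquad\log P(\F,1/2)\ge\frac{\lambda h}8.
    \end{equation}
\end{proposition}

Taking $r=16a$ and $\lambda\to\infty$ shows that the exponent $1+\Theta(1/a)$ is correct. Taking $\lambda=r$ shows that one of $a,b$ must be of order at least $\log h/\log\log h$.

\section{Duality of Metric Entropy}

We now pass to convex sets, in a form that treats the two sides alike. Let $K$ and $G$ be nonempty symmetric convex subsets of two real vector spaces, and let $\ip\cdot\cdot$ be a bilinear form that is bounded on $K\times G$. Each set is then a class of functions on the other, with uniform seminorms
\begin{equation}
    \norm x_G=\sup_{y\in G}\abs{\ip xy},\qquad\norm y_K=\sup_{x\in K}\abs{\ip xy}.
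\end{equation}
The packing numbers $P(K,\cdot)$ and $P(G,\cdot)$ refer to these seminorms. The following is our main result.

\begin{theorem}\label{thm:duality}
    Let $\delta>0$, let $a,b\ge1$ be integers, and put $h=\log P\big(G,\delta/(128a)\big)$. If $\binom{a+b}{a}>2^{19}a^2h$, then
    \begin{equation}\label{eq:duality}
        \log P(K,\delta)\le4bh.
    \end{equation}
    Consequently, if $u$ is a bounded linear operator between Banach spaces and $\binom{a+b}{a}\ge2^{19}a^2k$, then
    \begin{equation}\label{eq:operators}
        e_{4bk}(u^*)\le256\,a\,e_k(u)\qquad\text{and}\qquad e_{4bk}(u)\le256\,a\,e_k(u^*).
    \end{equation}
\end{theorem}

\begin{proof}[Sketch]
    A signed average of points of $G$ is again a point of $G$. By Lemma~\ref{lem:net}, a net of $G$ therefore bounds the core number of $K$, and Corollary~\ref{cor:packing} applies. This is enough when the diameter of $K$ is comparable to $\delta$. In general we cut $K$ into pieces at geometrically increasing scales and treat each piece separately. The dual separated sets found at the different scales are then added together to form two separated subsets of $G$.
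\end{proof}

The reduction to bounded pieces follows the iteration scheme of \citet{ams}; Appendix~\ref{app:duality} contains a complete proof. Three choices of $a$ and $b$ are worth recording. The first spreads the loss evenly, and the other two confine it to the index or to the radius.

\begin{corollary}\label{cor:three}
    For every bounded operator $u$ between Banach spaces and all integers $k,r\ge1$,
    \begin{align}
        e_{\lceil Ck\log(k+1)\rceil}(u^*)&\le C\log(k+1)\,e_k(u),\label{eq:loglog}\\
        e_{\lceil Crk^{1+1/r}\rceil}(u^*)&\le256\,r\,e_k(u),\label{eq:index}\\
        e_{12rk}(u^*)&\le Crk^{1/r}e_k(u).\label{eq:radius}
    \end{align}
    The same inequalities hold with $u$ and $u^*$ exchanged.
\end{corollary}

These inequalities require no regularity of the sequence $e_k(u)$. For sequences with a given rate of decay, they answer Pietsch's question at the level of exponents.

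\begin{corollary}\label{cor:rates}
    Let $u$ be a bounded operator between Banach spaces, and let $\beta>0$. If $e_k(u)\le Ak^{-\beta}$ for all $k$, then
    \begin{equation}
        e_k(u^*)\le C_\beta A\,k^{-\beta}\log^{1+\beta}(k+1)\qquad\text{for all }k,
    \end{equation}
    where $C_\beta$ depends only on $\beta$. The same holds with $u$ and $u^*$ exchanged. In particular,
    \begin{equation}
        \inf\big\{p>0:(e_k(u))_k\in\ell_p\big\}=\inf\big\{p>0:(e_k(u^*))_k\in\ell_p\big\}.
    \end{equation}
    Moreover, $e_k(u)=O(\exp(-\tau k^\beta))$ for some $\tau>0$ if and only if the same is true of $u^*$.
\end{corollary}

The proof of Theorem~\ref{thm:duality} also adapts to the two situations studied before; the details are at the end of Appendix~\ref{app:duality}. If $u$ has rank $d$, then \eqref{eq:operators} holds for all $k$ with $a,b\lesssim\log(d+2)$, which removes the factor $\log\log d$ from the bound of \citet{emilman}. If $u$ takes values in a Hilbert space, then online regret decays at a rate that does not depend on $k$. The second inequality in \eqref{eq:operators} then holds with absolute constants, which is one half of the theorem of \citet{ams}.

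Two questions remain open. We do not know whether $(e_k(u))\in\ell_p$ implies $(e_k(u^*))\in\ell_p$ for the same $p$. We also do not know the true order of the loss in \eqref{eq:loglog}. It is unbounded by \citet{openai}. Proposition~\ref{prop:sharp} shows that an argument using only the core number of a separated set cannot reduce it below $\log k/\log\log k$, but that example is not a lower bound for duality itself.

\section{Covering Numbers and Sample Complexity}

We close with two applications to learning, both proved in Appendix~\ref{app:misc}. The first concerns the distance $d_\F(\mu,\nu)=\sup_{f\in\F}\abs{\ee_\mu f-\ee_\nu f}$ between probability measures.

\begin{corollary}\label{cor:measures}
    Let $\F\subseteq\{0,1\}^\Z$ be finite, with $H=\log\abs\F\ge C$. There are at least $\exp(cH/\log H)$ probability measures on $\Z$ that are $(c/\log H)$-separated in $d_\F$.
\end{corollary}

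Thus a summary of a distribution that gives the means of all $f\in\F$ to within $c/(2\log H)$ needs order $H/\log H$ bits. By the packing argument of \citet{hardt}, an $\eta$-differentially private algorithm that reaches this accuracy with probability $2/3$ needs order $H/(\eta\log H)$ samples. These bounds hold for every set system, whatever its VC or Littlestone dimension.

The second application concerns classes on a finite domain. Write
\begin{equation}
    \widehat\R_m(\F)=\sup_{z_1,\dots,z_m}\ee\sup_{f\in\F}\abs{\frac1m\sum_{t=1}^m\epsilon_tf(z_t)}
\end{equation}
for the worst-case classical Rademacher complexity.

\begin{corollary}\label{cor:sauer}
    Let $\abs\Z=N$, $\F\subseteq[-1,1]^\Z$ and $0<\delta\le1$. Let $a,b,m\ge1$ be integers and put $n=m\binom{a+b}a$. If $\widehat\R_m(\F)\le\delta/(32a)$ and $\R_n(\F)\le\delta/4$, then
    \begin{equation}
        P(\F,\delta)\le\binom{a+b}{a}(2N+1)^{m(b+1)}.
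    \end{equation}
    The second hypothesis follows from the first when $\binom{a+b}a\ge128\,\delta^{-2}\log(2N)$. Hence the first alone implies
    \begin{equation}\label{eq:rv}
        \log P(\F,\delta)\lesssim a\,m\log(2N)\big(\delta^{-2}\log(2N)\big)^{1/a}.
    \end{equation}
\end{corollary}

The bound \eqref{eq:rv} has the form $\log^{1+1/a}N$ found by \citet{rv}, whose theorem has a better dependence on the scale. \citet{aiyer} obtained a single logarithm when the fat-shattering dimension is treated as a constant. Corollary~\ref{cor:sauer} ties the extra factor to online learning. Here $m$ is an offline sample complexity and $n$ is an online one. If $n/m$ and $a$ are bounded, then the entropy is $O(m\log(2N))$.

\appendix

\section{Proof of Theorem \ref{thm:minoration}}\label{app:minoration}

Fix a finite class $\G\subset\rr^\Z$. We say that $\G$ has \emph{$(M,\alpha)$-cores at length $n$} if every nonempty $A\subseteq\G$ has a nonempty subset $S$ of size at most $M$ that satisfies \eqref{eq:core} for all signed averages of length $n$. If $\G\subseteq\F$ and $M\ge\kappa(\F,\alpha)$, this holds at every length. The first lemma sets functions aside.

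\begin{lemma}\label{lem:peel}
    Suppose that $\G$ has $(M,\alpha)$-cores at length $n$. Let $s\ge1$ be an integer and let $A\subseteq\G$ with $\abs A>sM$. There is $A'\subseteq A$ with $\abs{A'}\ge\abs A-sM$ such that, for every signed average $\Lambda$ of length $n$,
    \begin{equation}\label{eq:peel}
        \Big|\Big\{f\in A:\Lambda f\ge\max_{g\in A'}\Lambda g-\alpha\Big\}\Big|>s.
    \end{equation}
\end{lemma}
\begin{proof}
    Put $A_0=A$. For $i=1,\dots,s$, let $S_i\subseteq A_{i-1}$ be the subset given by the hypothesis, and put $A_i=A_{i-1}\setminus S_i$. We have $\abs{A_i}\ge\abs A-iM>0$, so the process is well defined. Let $A'=A_s$.

    Fix $\Lambda$. Since $A'\subseteq A_{i-1}$, each $S_i$ contains a function $f_i$ with
    \[
        \Lambda f_i\ge\max_{g\in A_{i-1}}\Lambda g-\alpha\ge\max_{g\in A'}\Lambda g-\alpha.
    \]
    The sets $S_1,\dots,S_s,A'$ are disjoint. So $f_1,\dots,f_s$ and a maximizer of $\Lambda$ on $A'$ are $s+1$ distinct members of the set in \eqref{eq:peel}.
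\end{proof}

For integers $s,n\ge1$ and $\gamma\in\rr$, call the triple $(s,n,\gamma)$ \emph{admissible} if for every $A\subseteq\G$ with $\abs A>s$ there is a tree $\z$ of depth $n$ with $\R_n(A,\z)\ge\gamma$. Admissibility is preserved when $s$ increases or $\gamma$ decreases. The second lemma joins trees together.

\begin{lemma}\label{lem:join}
    Suppose that $\G$ has $(M,\alpha)$-cores at length $n_1$. If $(s_1,n_1,\gamma+\alpha)$ and $(s_2,n_2,\gamma)$ are admissible, then so is $(s_1+Ms_2,\,n_1+n_2,\,\gamma)$.
\end{lemma}
\begin{proof}
    Let $\abs A>s_1+Ms_2$, and take $A'$ from Lemma~\ref{lem:peel} with $s=s_2$. Then $\abs{A'}>s_1$, so there is a tree $\z'$ of depth $n_1$ with $\R_{n_1}(A',\z')\ge\gamma+\alpha$. For $\epsilon\in\{\pm1\}^{n_1}$ define
    \[
        \Lambda_\epsilon f=\frac1{n_1}\sum_{t=1}^{n_1}\epsilon_tf(\z'_t(\epsilon)),\qquad
        A_\epsilon=\Big\{f\in A:\Lambda_\epsilon f\ge\max_{g\in A'}\Lambda_\epsilon g-\alpha\Big\}.
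    \]
    By \eqref{eq:peel} we have $\abs{A_\epsilon}>s_2$. Hence there is a tree $\z^\epsilon$ of depth $n_2$ with $\R_{n_2}(A_\epsilon,\z^\epsilon)\ge\gamma$.

    Let $\z$ be the tree of depth $n_1+n_2$ that begins with $\z'$ and continues with $\z^\epsilon$ after the signs $\epsilon$. On the path $(\epsilon,\epsilon')$, restricting the maximum to $A_\epsilon$ gives
    \[
        \max_{f\in A}\Big[n_1\Lambda_\epsilon f+\sum_{t=1}^{n_2}\epsilon'_tf(\z^\epsilon_t(\epsilon'))\Big]
        \ge n_1\Big(\max_{g\in A'}\Lambda_\epsilon g-\alpha\Big)+\max_{f\in A_\epsilon}\sum_{t=1}^{n_2}\epsilon'_tf(\z^\epsilon_t(\epsilon')).
    \]
    The first term on the right has expectation at least $n_1\gamma$. For each $\epsilon$, the second has expectation at least $n_2\gamma$ over $\epsilon'$. Therefore $\R_{n_1+n_2}(A,\z)\ge\gamma$.
\end{proof}

\begin{lemma}\label{lem:pascal}
    Suppose that $\G$ has $(M,\alpha)$-cores at every length and that $(s_0,n_0,\gamma_0)$ is admissible. Then, for all integers $a,b\ge0$, the triple
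    \[
        T(a,b)=\left(s_0M^b\binom{a+b}a,\ n_0\binom{a+b}a,\ \gamma_0-a\alpha\right)
    \]
    is admissible.
\end{lemma}
\begin{proof}
    We use induction on $a+b$. If $a=0$ or $b=0$, the binomial coefficient is $1$, and the claim holds because $M\ge1$ and $\alpha\ge0$. Otherwise apply Lemma~\ref{lem:join} with $T(a-1,b)$ as the first triple, $T(a,b-1)$ as the second, and $\gamma=\gamma_0-a\alpha$. Since $\binom{a+b-1}{a-1}+\binom{a+b-1}{a}=\binom{a+b}a$, the resulting triple is $T(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minoration}]
    Let $\G\subseteq\F$ be a $\delta$-separated set of size $nM^b+1$. If $A\subseteq\G$ has two members, they differ by more than $\delta$ at some point $z$. Then
    \[
        \ee\max_{f\in A}\epsilon_1f(z)=\frac12\Big(\max_{f\in A}f(z)-\min_{f\in A}f(z)\Big)>\frac\delta2.
    \]
    So $(1,1,\delta/2)$ is admissible. By Lemma~\ref{lem:pascal}, so is $(nM^b,n,\delta/2-a\alpha)$. Applying this to $A=\G$ completes the proof.
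\end{proof}

\section{Proof of Theorem \ref{thm:duality}}\label{app:duality}

The hypothesis implies that $h$ is finite. Put $\theta=128a$, and for $j\ge0$ define
\[
    \rho_j=\frac{\theta^j\delta}2,\qquad K_j=\{x\in K:\norm x_G\le\rho_{j+1}\},\qquad p_j=P(K_j,\rho_j).
\]
Each $K_j$ is symmetric and convex. Let $Y_j\subseteq G$ be a set of maximum size that is $\rho_j/(16a)$-separated in the seminorm $\norm y_{K_j}=\sup_{x\in K_j}\abs{\ip xy}$, and put $m_j=\abs{Y_j}$. Since $\norm\cdot_{K_j}\le\norm\cdot_K$ and $\rho_j/(16a)\ge\delta/(128a)$, such a set exists and $\log m_j\le h$.

We first compare the two sides at a single scale.

\begin{lemma}\label{lem:local}
    For every $j\ge0$ we have $p_j\le m_j^{2b}$.
\end{lemma}
\begin{proof}
    We may assume that $p_j\ge2$. Regard $K_j$ as a class of functions on $\Z=G$, bounded by $R=\theta\rho_j$. Because $G$ is symmetric and convex, every signed average has the form $x\mapsto\ip xy$ with $y\in G$. By maximality, $y$ is within $\rho_j/(16a)$ of a point of $Y_j$ in $\norm\cdot_{K_j}$. Lemma~\ref{lem:net}(i) gives $\kappa(K_j,\rho_j/(8a))\le m_j$. Also
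    \begin{equation}\label{eq:condition}
        32\,\theta^2\log m_j=2^{19}a^2\log m_j<\binom{a+b}a.
    \end{equation}
    Corollary~\ref{cor:packing}, applied at scale $\rho_j$, now yields $p_j\le\binom{a+b}am_j^b\le(a+1)^bm_j^b$.

    It remains to show that $m_j\ge a+1$. As $p_j\ge2$, half the difference of two separated points is an $x\in K_j$ with $\norm x_G>\rho_j/2$. Choose $y\in G$ with $\ip xy>\rho_j/2$. The points $iy/a$, for $0\le i\le a$, lie in $G$ and are $\rho_j/(2a)$-separated in $\norm\cdot_{K_j}$.
\end{proof}

The next two lemmas assemble the scales, first in $K$ and then in $G$.

\begin{lemma}\label{lem:primal}
    For some finite $J$ we have $P(K,\delta)\le\prod_{j<J}p_j$.
\end{lemma}
\begin{proof}
    Since the form is bounded, $P(K,2\rho_J)=1$ for some $J$. As $2\rho_0=\delta$, it is enough to show that $P(K,2\rho_j)\le p_j\,P(K,2\rho_{j+1})$ whenever the right side is finite.

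    The closed balls of radius $2\rho_{j+1}$ centered at the points of a largest $2\rho_{j+1}$-separated subset of $K$ cover $K$. Let $x_0$ be one of the centers. The map $x\mapsto(x-x_0)/2$ sends the part of $K$ in its ball into $K_j$, and it halves distances. Hence each ball contains at most $p_j$ points of any $2\rho_j$-separated subset of $K$.
\end{proof}

\begin{lemma}\label{lem:dual}
    If $I$ is a finite set of nonnegative integers of the same parity, then $\prod_{j\in I}m_j\le e^h$.
\end{lemma}
\begin{proof}
    To each tuple $(y_j)\in\prod_{j\in I}Y_j$ associate the point
    \[
        y=\frac12\sum_{j\in I}\theta^{-j}y_j.
    \]
    The coefficients sum to at most $1$ and $0\in G$, so $y\in G$. Consider two distinct tuples, with associated points $y$ and $y'$, and let $j$ be the least index at which they differ. There is $x\in K_j$ with $\abs{\ip x{y_j-y_j'}}>\rho_j/(16a)$. For every $i$ we have $\abs{\ip x{y_i-y_i'}}\le2\rho_{j+1}$. Since $j+1\notin I$,
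    \[
        \abs{\ip x{y-y'}}>\frac{\theta^{-j}\rho_j}{32a}-\rho_{j+1}\sum_{i\ge j+2}\theta^{-i}
        \ge\frac\delta{64a}-\frac\delta\theta=\frac\delta{128a}.
    \]
    The associated points are therefore distinct and $\delta/(128a)$-separated in $\norm\cdot_K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:duality}]
    Combine Lemmas~\ref{lem:primal} and~\ref{lem:local}, and apply Lemma~\ref{lem:dual} to the even and to the odd indices. This gives
    \[
        P(K,\delta)\le\prod_{j<J}m_j^{2b}\le e^{4bh},
    \]
    which is \eqref{eq:duality}.

    For an operator $u:X\to Y$, let $K$ and $G$ be the unit balls of $X$ and $Y^*$, and let $\ip xy=y(ux)$, taking the real part if the scalars are complex. Then $\norm x_G=\norm{ux}$ and $\norm y_K=\norm{u^*y}$. Let $\delta>256\,a\,e_k(u^*)$. The set $u^*(G)$ is covered by $2^{k-1}$ balls of radius $\delta/(256a)$, and each ball contains at most one point of a $\delta/(128a)$-separated set. So $h\le(k-1)\log2<k$, and \eqref{eq:duality} gives $P(K,\delta)\le2^{4b(k-1)}\le2^{4bk-1}$. A maximal $\delta$-separated set is a $\delta$-cover, so $e_{4bk}(u)\le\delta$. This proves the second inequality in \eqref{eq:operators}. Exchanging $K$ and $G$ proves the first.
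\end{proof}

We finally justify the two remarks that follow Corollary~\ref{cor:rates}. The lower bound on $\binom{a+b}a$ was used only in \eqref{eq:condition}.

If $u$ has rank $d$, then $\norm\cdot_{K_j}$ induces a norm on a space of dimension at most $d$, in which $G$ has radius at most $\theta\rho_j$. Comparing volumes gives $m_j\le(1+32a\theta)^d$. So \eqref{eq:condition} holds with $a=b=\lceil C\log(d+2)\rceil$, whatever the value of $h$.

If $Y$ is a Hilbert space, orthogonality of martingale differences gives $\R_n(K_j)\le\theta\rho_j/\sqrt n$. When $a=b$ is a large absolute constant and $n=\binom{2a}a$, this is less than $3\rho_j/8$. Theorem~\ref{thm:minoration} with $\alpha=\rho_j/(8a)$ then gives $p_j\le nm_j^b$ directly, without \eqref{eq:condition}.

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Put $N=\lambda^r$ and $q=(2N^3)^\lambda$, so that $h=2N\log(2N^3)$. Identify a word $\omega\in[q]^N$ with the $N$-element set $\{(i,\omega_i):i\in[N]\}$. Let $\Z$ consist of the subsets of $[N]\times[q]$ with at most $N$ elements, and let $\F$ consist of the functions
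\[
    f_\omega(z)=\frac{\log(1+\abs{\omega\cap z})}{\log(1+N)},\qquad\omega\in[q]^N.
\]

\paragraph{The packing number.}
A Hamming ball of radius $N/2$ contains at most $2^Nq^{N/2}$ words. A greedy choice therefore gives at least $2^{-N}q^{N/2}\ge q^{N/4}$ words with pairwise Hamming distances greater than $N/2$. For two of them, take $z=\omega\setminus\omega'$. Then $f_{\omega'}(z)=0$, and $f_\omega(z)>1/2$ because $(1+N/2)^2>1+N$. Hence $\log P(\F,1/2)\ge\frac N4\log q=\lambda h/8$.

\paragraph{The core number.}
A sunflower is a family of sets whose pairwise intersections all equal one set, its kernel. The parts of the sets outside the kernel are then disjoint. By the theorem of \citet{erdos}, any family of more than $N!\,p^N$ sets of size $N$ contains a sunflower with $p+1$ members. We take $p=N^2$.

Let $A\subseteq[q]^N$ be nonempty. For each $B\subseteq[N]$ of size $\ell=N/\lambda$ and each $v\in[q]^B$, let $S_{B,v}$ be a maximal subset of $\{\omega\in A:\omega|_B=v\}$ that contains no sunflower with $p+1$ members. The union $S$ of these sets satisfies
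\[
    \abs S\le2^Nq^{N/\lambda}N!\,p^N\le(2N^3)^{2N}=e^h.
\]
By Lemma~\ref{lem:net}(ii), it is enough to show that for each $\omega\in A\setminus S$ the function $f_\omega$ is within $1/r$ of the convex hull of $\{f_{\omega'}:\omega'\in S\}$.

Choose $B$ uniformly at random. By maximality, some $p$ members of $S_{B,\omega|_B}$ form a sunflower together with $\omega$. Let $\omega^*$ be one of these $p$ members, chosen uniformly. The kernel is contained in $\omega$, and it contains $(i,\omega_i)$ for all $i\in B$. Fix $z\in\Z$ and put $s=\abs{\omega\cap z}$.

The set $z$ meets at most $N$ of the $p$ disjoint parts outside the kernel. So $\abs{\omega^*\cap z}\le s$ except with probability $N/p$, and
\[
    \ee f_{\omega^*}(z)\le f_\omega(z)+\frac1N\le f_\omega(z)+\frac1r.
\]
In the other direction, $\abs{\omega^*\cap z}\ge W$, where $W=\abs{\{i\in B:(i,\omega_i)\in z\}}$ is hypergeometric. Using $\frac1{w+1}\binom sw=\frac1{s+1}\binom{s+1}{w+1}$ and Vandermonde's identity,
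\[
    \ee\frac1{1+W}=\binom N\ell^{-1}\sum_{w\ge0}\frac1{w+1}\binom sw\binom{N-s}{\ell-w}
    \le\frac{\binom{N+1}{\ell+1}}{(s+1)\binom N\ell}=\frac{N+1}{(s+1)(\ell+1)}\le\frac\lambda{s+1}.
\]
Jensen's inequality gives $\ee\log(1+W)\ge\log(1+s)-\log\lambda$. Therefore
\[
    \ee f_{\omega^*}(z)\ge f_\omega(z)-\frac{\log\lambda}{\log(1+N)}\ge f_\omega(z)-\frac1r.
\]
The law of $\omega^*$ does not depend on $z$, so $\norm{\ee f_{\omega^*}-f_\omega}\le1/r$, as required. \qed

\section{Miscellaneous Proofs}\label{app:misc}

\begin{proof}[Proof of Lemma \ref{lem:net}]
    (i) Given $A$, let $f_i$ maximize $\Lambda_i$ on $A$. If $\Lambda$ is within $\alpha/2$ of $\Lambda_i$, then for every $f\in A$,
    \[
        \Lambda f_i\ge\Lambda_if_i-\frac\alpha2\ge\Lambda_if-\frac\alpha2\ge\Lambda f-\alpha.
    \]
    So $\{f_1,\dots,f_M\}$ is an $\alpha$-core.

    (ii) A signed average is linear and satisfies $\abs{\Lambda f}\le\norm f$, which gives the first claim. For the second, choose members of $A$ one at a time, each farther than $\alpha$ from the convex hull of those already chosen, until this is no longer possible.
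\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
    Fix a tree $\z$. It has finitely many paths, so it is enough to bound $\R_n(A,\z)$ for finite $A\subseteq\F$. If $S$ is an $\alpha$-core of $A$, then $\R_n(A,\z)\le\alpha+\R_n(S,\z)$. Conditioning successively on the signs gives
    \[
        \ee\exp\Big(\xi\sum_{t=1}^n\epsilon_tf(\z_t(\epsilon))\Big)\le\exp\big(n\xi^2R^2/2\big)
    \]
    for each $f$ and each $\xi>0$. By Jensen's inequality, $n\R_n(S,\z)\le\xi^{-1}\log\abs S+n\xi R^2/2$. It remains to optimize over $\xi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
    We check the condition $\binom{a+b}a\ge2^{19}a^2k$ in each case, using $\binom xy\ge(x/y)^y$. For \eqref{eq:loglog}, take $a=b=\lceil C\log(k+1)\rceil$ and use $\binom{2a}a\ge2^a$. For the other two, let $t=\lceil(2^{19}\cdot9r^2k)^{1/r}\rceil$, so that $t\lesssim k^{1/r}$. For \eqref{eq:index}, take $a=r$ and $b=rt$; then $\binom{a+b}a\ge t^r\ge2^{19}a^2k$. For \eqref{eq:radius}, take $a=3rt$ and $b=3r$; then $\binom{a+b}a\ge t^{3r}\ge t^2t^r\ge2^{19}a^2k$.
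\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
    For $k$ larger than an absolute constant, apply \eqref{eq:loglog} at the index $\lfloor k/(2C\log(k+1))\rfloor$ and use the monotonicity of entropy numbers. For smaller $k$, use $e_k(u^*)\le\norm u=e_1(u)\le A$. If $(e_k(u))\in\ell_p$, then monotonicity gives $e_k(u)=O(k^{-1/p})$, and hence $(e_k(u^*))\in\ell_{p'}$ for every $p'>p$. The last claim follows from \eqref{eq:radius} with $r=1$. Each step is symmetric in $u$ and $u^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:measures}]
    Choose $a\lesssim\log H$ with $\binom{2a}a>128H$. Put $\alpha=1/(16a)$ and $M=\kappa(\F,\alpha)$, so that $\log M\le H$. Corollary~\ref{cor:packing} with $R=1$, $\delta=1/2$ and $b=a$ gives $H\le a\log(4M)$.

    Take a maximal $(\alpha/4)$-separated set of finitely supported probability measures, and let $D$ be its size. A signed average has the form $p\,\ee_\mu f-(1-p)\,\ee_\nu f$ with $p\in[0,1]$. Replace $\mu$ and $\nu$ by nearest members of the separated set, and round $p$ to a multiple of $\alpha/8$. This changes the functional by at most $\alpha/2$ on $\F$. By Lemma~\ref{lem:net}(i), $M\le(1+128a)D^2$. Hence $2\log D\ge H/a-\log(4+512a)$, which proves the corollary.

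    For the remark on privacy, suppose that the algorithm uses $m$ samples. The sets of outputs that are accurate for the $D$ measures are disjoint. By group privacy, each has probability at least $\frac23e^{-\eta m}$ on any fixed data set. So $m\ge\eta^{-1}\log(2D/3)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sauer}]
    Put $\alpha=\delta/(8a)$. Given a signed average $\Lambda$, draw $m$ of its terms independently and uniformly, and let $\widehat\Lambda$ be their average. By symmetrization,
    \[
        \ee\sup_{f\in\F}\big|\Lambda f-\widehat\Lambda f\big|\le2\widehat\R_m(\F)\le\frac\alpha2.
    \]
    There are at most $(2N)^m$ signed averages of length $m$, so Lemma~\ref{lem:net}(i) gives $\kappa(\F,\alpha)\le(2N)^m$.

    Let $\G\subseteq\F$ be finite and $\delta$-separated. There are only $2N$ signed averages of length $1$, so $\G$ has $(2N,0)$-cores at that length. As in Appendix~\ref{app:minoration}, the triple $(1,1,\delta/2)$ is admissible. Using it $m-1$ times as the first triple in Lemma~\ref{lem:join} shows that $((2N+1)^m,m,\delta/2)$ is admissible. By Lemma~\ref{lem:pascal}, so is
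    \[
        \left(\binom{a+b}a(2N+1)^{m(b+1)},\ n,\ \frac{3\delta}8\right).
    \]
    Since $\R_n(\G)\le\delta/4$, the size of $\G$ is at most the first entry of this triple.

    By Lemma~\ref{lem:upper}, $\R_n(\F)\le\delta/8+\sqrt{2m\log(2N)/n}$. This is at most $\delta/4$ when $n/m\ge128\,\delta^{-2}\log(2N)$. That condition holds for $b=a\lceil(128\,\delta^{-2}\log(2N))^{1/a}\rceil$, and \eqref{eq:rv} follows because $\log\binom{a+b}a\le2b$.
\end{proof}

\end{document}
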